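# Uniform two-sample inference for sparse functional data: adaptive confidence balls and a Poisson limit experiment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on the difference $\Delta$ of two mean functions when each subject is measured only a few times and the investigator may randomize the times of measurement. If these times are fixed, or independent across subjects, a confidence set that is valid without smoothness assumptions has $L_2$ diameter of order at least $n^{-1/4}$. We show that this barrier disappears when subjects share randomly chosen times. The $L_2$ error of any preliminary estimator can then be estimated to within $O(n^{-1/2}\log n)$, with one measurement per subject and arbitrary, unequal covariance functions. This gives confidence balls that have finite-sample coverage for all bounded $\Delta$ and shrink at the minimax rate on all Sobolev balls simultaneously. We also determine how much the best schedule reveals about $\|\Delta\|$ near zero. In the minimax sense, it reveals exactly one Poisson variable, whose mean is an explicit multiple of $\|\Delta\|^2$. This yields the exact asymptotic minimax power of the two-sample problem over all tests and all schedules drawn in advance.

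## 1 Introduction

Functional data analysis treats the measurements on a subject as noisy values of a random curve. The accuracy of inference depends on the number $n$ of subjects and the number $N$ of measurements per subject. For a mean function with $m$ derivatives and independent random observation times, Cai and Yuan (2011) showed that the optimal estimation error is of order $(nN)^{-m/(2m+1)}+n^{-1/2}$. Dense data thus behave like fully observed curves, whereas sparse data, with $N$ bounded, behave like nonparametric regression; see also Zhang and Wang (2016).

Our concern is the comparison of two mean functions from sparse data. The tests of Pomann, Staicu and Ghosh (2016) and Wang (2021) use principal components of the pooled sample. Zhang, Sang and Qin (2023) proposed a smoothing spline test that allows unequal covariances. Their guarantees concern a fixed distribution, and they close by asking which restrictions on a family of distributions permit inference that is uniform over the family. For the one-sample problem with independent times, Patilea and Saidi (2026) gave non-asymptotic Gaussian approximations for a quadratic test. Mostafaiy and Dawood (2026) obtained the separation rate $(nN)^{-2m/(4m+1)}\vee n^{-1/2}$, with a matching lower bound.

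Uniform inference is known to be costly in nonparametric regression. Without smoothness, a confidence set has diameter of order at least $n^{-1/4}$, however simple the truth is (Li, 1989). If coverage is required on a Sobolev ball of order $m$, the diameter can adapt only up to smoothness $2m$ (Cai and Low, 2006; Robins and van der Vaart, 2006). To adapt further, one removes parameters from the model (Bull and Nickl, 2013). These limits reflect the testing rate $n^{-2m/(4m+1)}$, whose sharp theory is Gaussian (Ermakov, 1990; Ingster and Suslina, 2003).

All of these results take the design as given. In a planned study, however, the visit times can be chosen. In this paper we optimize over them and obtain two main results.

First, we construct a randomized schedule under which bounds on $|\Delta|$ and on the variances suffice for uniform inference. The resulting confidence balls are valid in finite samples and adapt to every degree of smoothness, with no parameter removed. This answers the question of Zhang, Sang and Qin for $L_2$ inference in studies where the visits of a subsample can be planned.

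Second, we identify the limit of what any schedule can achieve. Suppose that group $g$ receives $M_g$ visits and has response variance at most $v_g$, and put $I=(v_1/M_1+v_2/M_2)^{-1}$. For sparse data, every local decision problem about $\|\Delta\|$ has, in the limit, the same minimax risk as it has for one observation from
$$
\mathrm{Poisson}\left(\frac{I\,\|\Delta\|^2}{\gamma^2\log^2 I}\right).
$$
Here $\gamma=1/(2m)$ for a Sobolev ball, and $\gamma=1$ if $\Delta$ is only bounded. In particular, the root-$n$ regime begins at $N\asymp\log^2n$, compared with $N\asymp n^{1/(4m)}$ for independent times. To our knowledge, both results are new even for ordinary regression.

Several ingredients have precedents. Kiefer (1958) observed that randomized designs can have better local power than balanced ones. Examining a few locations accurately and many crudely is Levin's strategy in property testing (see Goldreich, 2017). Our first estimator is related to the level-set method of Indyk and Woodruff (2005) and to multilevel Monte Carlo (Giles, 2008). Our count statistic is a statistical form of the precision sampling of Andoni, Krauthgamer and Onak (2011). The threshold in our lower bound comes from sparse mixture detection (Ingster, 1997). Jamieson, Haas and Recht (2016) found a related logarithmic cost in the search for a rare biased coin.

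Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the appendices.

## 2 Model and Estimation

Section 2.1 defines the data and the admissible schedules. Section 2.2 constructs an estimator of the distance from $\Delta$ to a given function.

### 2.1 Problem Setup

We observe
$$
Y_{gij}=X_{gi}(T_{gij})+\varepsilon_{gij},\qquad T_{gij}\in[0,1],
$$
for $g=1,2$, $i\le n_g$ and $j\le N_{gi}$. Within group $g$, the $X_{gi}$ are i.i.d. jointly measurable processes with mean $\mu_g$, and the errors are i.i.d. with mean zero and variance $\sigma_g^2$. All trajectories and errors are independent. We write $\Delta=\mu_1-\mu_2$, and $\|\cdot\|$ for the norm of $L_2[0,1]$.

A *schedule* is a probability law for the array $(N_{gi},T_{gij})$ such that $\sum_iN_{gi}\le M_g$. The array is observed, and is independent of the trajectories and errors. Times may be dependent across subjects and groups. All probabilities below include this randomization. Put $n=\min(n_1,n_2)$ and $M=\min(M_1,M_2)$. The data are sparse when $M\asymp n$.

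### 2.2 Estimation of the Distance

Suppose that $|\Delta|\le B$ and that responses in group $g$ have variance at most $v_g$. Let $v=v_1+v_2$, and let $f$ be a measurable function with $|f|\le B$. We estimate $\|\Delta-f\|$.

Form $n$ pairs, each with one subject from each group. A *reading* of a pair at time $t$ is the difference of its two responses at $t$, minus $f(t)$. Put $b=\lceil16v/B^2\rceil$, and let $H$ be the largest integer such that
$$
5b\,2^H\le n,\qquad b\,2^HH(H+4)\le M. \tag{2.1}
$$
We assume $H\ge2$. For $1\le\ell\le H$, define
$$
\tau=4B^22^{-H},\qquad a_\ell^2=2^\ell\tau,\qquad b_\ell=b\,2^{H-\ell},\qquad w_\ell=(2\ell+1)b_\ell .
$$
The sequence $w_\ell$ decreases, and $w_1\le\lfloor n/3\rfloor$.

**Algorithm 1.**

1. Fix three disjoint panels of $\lfloor n/3\rfloor$ pairs.
2. For each $\ell\le H$, create $2^\ell$ independent *sites* of level $\ell$. Each site receives a uniform random time. It also receives ordered random samples, drawn without replacement, of $w_\ell$ pairs from panel 1 and $b_\ell$ pairs from each of panels 2 and 3. Read all these pairs at the time of the site.
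3. At a site of level $\ell$, let $A$ and $A'$ be the mean readings from panels 2 and 3. For $\max(\ell,2)\le k\le H$, split the first $w_k$ readings from panel 1 into $2k+1$ consecutive blocks of size $b_k$. Let $\hat m_k$ be the median of the block means.
4. Keep the site if $|\hat m_k|\le a_k$ for all $k>\ell$ and, when $\ell\ge2$, also $|\hat m_\ell|>a_\ell$.
5. Return
$$
\hat Q(f)=\sum_{\ell=1}^H2^{-\ell}\sum_{\text{kept sites of level }\ell}AA',\qquad \hat\rho(f)=\max\{\hat Q(f),0\}^{1/2}.
$$

The algorithm uses $b2^HH(H+4)\le M$ visits per group, and its schedule does not depend on $f$. A subject's number of visits is a sum of independent Bernoulli variables, with mean at most $M/\lfloor n/3\rfloor$. If $M\le n$, one may instead use a fresh pair for every reading. We call this the *single-visit variant*.

## 3 Theoretical Properties

After stating the assumptions, we give the finite-sample results in Section 3.2 and the Poisson limit in Section 3.3. Section 3.4 shows that shared times are necessary, and that full adaptation fails in $L_p$ for $p>2$.

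### 3.1 General Assumptions

**Assumption 1.** For known $v_1,v_2>0$ and all $t$, we have $\operatorname{Var}X_g(t)+\sigma_g^2\le v_g$.

**Assumption 2.** $\Delta\in\mathcal F$, where $\mathcal F$ is one of
$$
\mathcal B=\{f:|f|\le B\},\qquad \mathcal H_m(R)=\{f\in\mathcal B\cap H^m[0,1]:\|f^{(m)}\|\le R\}.
$$
Here $B,R>0$, and $H^m$ is the Sobolev space of integer order $m\ge1$. We set $\gamma=1$ for $\mathcal B$ and $\gamma=1/(2m)$ for $\mathcal H_m(R)$.

**Assumption 3.** For a fixed $\kappa\ge2$ and all $t$, we have $E|X_g(t)+\varepsilon_g-\mu_g(t)|^3\le\kappa v_g^{3/2}$.

Let $\mathcal P(\mathcal F)$ be the set of models satisfying Assumptions 1 and 2. Let $\mathcal P_3(\mathcal F)$ be the subset that also satisfies Assumption 3. Nothing further is assumed about $\mu_1$, the covariance functions or the sample paths.

A *Gaussian model* is one with $X_g\equiv\mu_g$ and $\varepsilon_g\sim N(0,v_g)$. We write $P_0$ for the Gaussian model with zero means. In asymptotic statements $n,M\to\infty$ and $M_1\asymp M_2$, while the constants in the assumptions stay fixed.

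### 3.2 Uniform and Adaptive Confidence Balls

**Theorem 3.1.** *For every model in $\mathcal P(\mathcal B)$ and every $f\in\mathcal B$, Algorithm 1 and its single-visit variant satisfy*
$$
E\hat Q(f)=\|\Delta-f\|^2,\qquad E\{\hat\rho(f)-\|\Delta-f\|\}^2\le11\tau .
$$
*Moreover, for an absolute constant $C$,*
$$
\tau\le C(v+B^2)\left(\frac1n+\frac{\log^2M}{M}\right).
$$

Hence $\hat\rho(0)\pm(11\tau/\alpha)^{1/2}$ is a uniformly valid $1-\alpha$ confidence interval for $\|\Delta\|$. It provides tests of equality and, at any margin, tests of equivalence or of a relevant difference. Taking $f$ to be an estimator gives confidence sets for the function $\Delta$.

**Corollary 3.1.** *Let $f_1,\dots,f_G\in\mathcal B$ be estimators independent of the data of Algorithm 1. Let $\hat f$ minimize $\hat\rho(f_k)$, and put $\hat R=\hat\rho(\hat f)+(11G\tau/\alpha)^{1/2}$.*

*(i) For every model in $\mathcal P(\mathcal B)$,*
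$$
P(\|\Delta-\hat f\|\le\hat R)\ge1-\alpha,\qquad E\hat R\le E\min_k\|f_k-\Delta\|+2(11G\tau/\alpha)^{1/2}.
$$

*(ii) If $M\ge n$, the candidates and a schedule with at most one visit per subject can be chosen so that, for every $m$ and $R$ simultaneously,*
$$
\sup_{\mathcal P(\mathcal H_m(R))}E\hat R=O\big(n^{-m/(2m+1)}\big).
$$

**Remark 3.1.** Only a vanishing fraction of the visits need be planned. Reserve $n/\log n$ pairs for the single-visit variant. From the other subjects, whose times may be arbitrary, compute the spline estimator of Zhang, Sang and Qin with any tuning rule, and clip it to $[-B,B]$. The resulting ball is valid without undersmoothing. Its radius differs from the realized error of the spline by $O_P(n^{-1/2}\log^{3/2}n)$.

**Remark 3.2.** The proof uses no structure of $[0,1]$ other than its probability measure, so it also applies to covariance functions $c_1,c_2$. Draw sites $(s,t)$ from $[0,1]^2$, replace a pair by two subjects from each group, and use the reading
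$$
\tfrac12\sum_{g=1}^2(-1)^{g-1}\{Y_{g1}(s)-Y_{g2}(s)\}\{Y_{g1}(t)-Y_{g2}(t)\}.
$$
Its mean is $c_1(s,t)-c_2(s,t)$. Under a known bound on fourth central moments, $\|c_1-c_2\|$ is therefore estimable from sparse data at the rate $n^{-1/2}\log n$, without smoothness.

### 3.3 The Poisson Limit Experiment

Define
$$
I=\Big(\frac{v_1}{M_1}+\frac{v_2}{M_2}\Big)^{-1},\qquad L=\gamma\log I,\qquad \theta=\frac{L^2}{I},\qquad \lambda(P)=\frac{\|\Delta\|^2}{\theta}.
$$
To see where the Poisson law comes from, scatter a unit-rate Poisson process of points $(t,x)$ in the plane. The number of points between the axis and the graph of $\Delta^2/\theta$ is Poisson with mean $\lambda(P)$. Deciding whether a point of height $x$ lies under the graph takes a number of visits proportional to $(\log x)/(x\theta)$. Our $\theta$ is the value at which these decisions exhaust the budget. The next theorem shows that no schedule does better.

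**Theorem 3.2.** *Let $\mathcal F$ be either class in Assumption 2.*

*(i) Suppose that $M=o(n\log^2M)$. There are schedules, with at most $\lceil M_g/n_g\rceil$ visits per subject in group $g$, and integer-valued statistics $K$ with the following properties. For every fixed $\bar\lambda$ and $j$, uniformly over $P\in\mathcal P_3(\mathcal F)$,*
$$
d_{\rm TV}\big\{\mathcal L_P(K),\mathrm{Poi}(\lambda(P))\big\}\to0\quad\text{if }\lambda(P)\le\bar\lambda,
$$
$$
P(K\le j)\le \Pr\{\mathrm{Poi}(\bar\lambda)\le j\}+o(1)\quad\text{if }\lambda(P)\ge\bar\lambda .
$$

*(ii) Fix $\bar\lambda$. There are priors $\Pi_\lambda$, $0\le\lambda\le\bar\lambda$, supported on Gaussian models in $\mathcal P_3(\mathcal F)$ with $\lambda(P)=\lambda$, such that the following holds. For every schedule there is a Markov kernel $\Gamma$, not depending on $\lambda$, with*
$$
\sup_{\lambda\le\bar\lambda}d_{\rm TV}\Big\{\int\mathcal L_P(\mathrm{data})\,\Pi_\lambda(dP),\ \Gamma\,\mathrm{Poi}(\lambda)\Big\}\to0 .
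$$
*The priors do not depend on the schedule, $\Pi_0$ is the point mass at $P_0$, and the convergence is uniform over schedules.*

Part (i) extracts a Poisson variable from the data. Part (ii) says that, under the least favorable priors, the entire data set can be simulated from such a variable.

**Corollary 3.2.** *In (i)–(iii), assume $M=o(n\log^2M)$, work in $\mathcal P_3(\mathcal F)$, and optimize over all schedules and randomized procedures.*

*(i) Take any bounded loss that depends on $P$ only through $\lambda(P)$, and restrict $\lambda(P)$ to a bounded set $\Lambda$. The minimax risk converges to that of the experiment $\{\mathrm{Poi}(\lambda):\lambda\in\Lambda\}$.*

*(ii) For level $\alpha$ tests of $\Delta=0$ against $\|\Delta\|^2\ge\lambda\theta$, the largest worst-case power converges to*
$$
1-(1-\alpha)e^{-\lambda}.
$$

*(iii) A confidence set with uniform coverage $1-\alpha-o(1)$ can lie in $\{f:\|f\|^2<\lambda\theta\}$ with $P_0$-probability tending to one if and only if $\lambda\ge\log(1/\alpha)$.*

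*(iv) With no restriction on $M/n$,*
$$
\inf_{\text{schedules}}\ \inf_{\hat\rho}\ \sup_{\mathcal P(\mathcal F)}E(\hat\rho-\|\Delta\|)^2\asymp\frac1n+\frac{\log^2M}{M}.
$$

Thus Theorem 3.1 is rate optimal from sparse to dense sampling. Smoothness of $\Delta$ affects only the constant.

**Remark 3.3.** The logarithms are not caused by the nonrandom trajectories in Theorem 3.2(ii). Fix any laws for the centered trajectories, and let the errors be $N(0,\sigma_g^2)$ with $\sigma_g>0$. The kernel $\Gamma$ can simulate these trajectories and add them to the responses. Hence part (ii) holds for every pair of covariance functions, with $\sigma_g^2$ in place of $v_g$.

### 3.4 Independent Schedules and Stronger Norms

The first part of the next theorem adapts Ingster's classical argument to random schedules. It needs no fixed bound on the number of visits.

**Theorem 3.3.** *Fix $\epsilon>0$, and consider a confidence set with coverage $1-\alpha$ on $\mathcal P_3(\mathcal F)$. There is $c>0$ such that each of the following bounds holds with $P_0$-probability at least $1-2\alpha-\epsilon$.*

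*(i) Suppose that the schedule is a union of independent batches, where batch $i$ has $V_i$ visits. Put $S_r=\sum_iEV_i^r$, and assume $1\le S_1\le S_2<\infty$. The $L_2$ diameter is at least*
$$
cS_2^{-1/4}\quad\text{for }\mathcal B,\qquad c\min\{S_2^{-1/4},S_1^{-2m/(4m+1)}\}\quad\text{for }\mathcal H_m(R).
$$

*(ii) For any schedule and any $2<p\le\infty$, the $L_p$ diameter is at least $cM^{-1/2+\gamma(1/2-1/p)}$.*

In the sampling model of Zhang, Sang and Qin, each subject is a batch, and $S_1\asymp S_2\asymp n$ when $n_1\asymp n_2$. The bounds in (i) are then $n^{-1/4}$ and $n^{-2m/(4m+1)}$. Corollary 3.1(ii) is therefore impossible in that model, and likewise under every deterministic sparse schedule. By (ii), no schedule gives confidence sets that approach the root-$n$ rate in $L_p$ for $p>2$.

## 4 Concluding Remarks

For sparse functional data, the cost of uniform $L_2$ inference depends on how the visits are arranged. With independent times, the size of a valid confidence set is limited by the smoothness assumed in advance. With shared random times, its radius can track the error of any estimator to within $O(n^{-1/2}\log n)$, and a Poisson experiment describes the remaining difficulty exactly.

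The results require control over the visits of some subjects, and their guarantees average over the randomization. Optimality is proved among schedules drawn before any response is seen. The constants in Algorithm 1 are conservative, and the Poisson approximation may set in slowly. We have not studied finite-sample power numerically.

## Appendices

Appendix A proves the results of Section 3.2. Appendices B and C prove Theorem 3.2 and Corollary 3.2. Appendix D proves Theorem 3.3.

## A Proofs of Theorem 3.1 and Corollary 3.1

**Proof of Theorem 3.1.** Put $h=\Delta-f$. By the definitions,
$$
h^2\le4B^2=a_H^2,\qquad v/b_k\le a_k^2/64. \tag{A.1}
$$
Let $\mathcal X$ denote all the trajectories. Given $\mathcal X$, the sites are independent, because each has its own time, samples and measurement errors.

**Part 1: the conditional mean.** Imagine a site with $w_1$ readings from panel 1, so that all of $\hat m_2,\dots,\hat m_H$ are defined. Define its label as the largest $k$ with $|\hat m_k|>a_k$, or as 1 if there is none. The event that the label equals $\ell$ depends only on the first $w_\ell$ readings. It is exactly the event that a site of level $\ell$ is kept. Hence, given $\mathcal X$ and the time $t$, the probabilities of keeping a site of level $1,\dots,H$ sum to one.

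Given $\mathcal X$ and $t$, the variables $A$, $A'$ and the keeping decision are independent. Therefore
$$
E\{\hat Q\mid\mathcal X\}=\langle h+e,h+e'\rangle,
$$
where $e$ and $e'$ are the averages of $X_{1i}-X_{2i}-\Delta$ over panels 2 and 3. These are independent and centered, and $E\|e\|^2=E\|e'\|^2\le v/w_1\le\tau/96$. It follows that $E\hat Q=\|h\|^2$ and
$$
\operatorname{Var}E\{\hat Q\mid\mathcal X\}\le\tau\|h\|^2/48+(\tau/96)^2. \tag{A.2}
$$

**Part 2: the conditional variance.** Given only its time $t$, the readings of one site are i.i.d. with mean $h(t)$ and variance at most $v$. Let $\pi_\ell(t)$ be the probability of keeping a site of level $\ell$, so that $\sum_\ell\pi_\ell(t)=1$. Bound variances by second moments, and use $2^{-\ell}=\tau/a_\ell^2$ and (A.1). This gives
$$
E\operatorname{Var}(\hat Q\mid\mathcal X)\le\tau\int_0^1\sum_{\ell=1}^H\frac{(h^2+a_\ell^2/64)^2}{a_\ell^2}\,\pi_\ell\,dt. \tag{A.3}
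$$
If $|\hat m_k-h|\ge z$, then at least $k+1$ of the $2k+1$ block means deviate by at least $z$. Chebyshev's inequality yields
$$
P(|\hat m_k-h|\ge z\mid t)\le4^kq^{k+1},\qquad q=\frac{a_k^2}{64z^2}. \tag{A.4}
$$
Fix $t$, and split the sum in (A.3) into three ranges.

(a) Suppose $h^2\le a_\ell^2/4$. The summand is at most $a_\ell^2\pi_\ell/14$. For $\ell\ge2$, (A.4) with $z=a_\ell/2$ gives $\pi_\ell\le4^{-\ell}/16$. Together with $\pi_1\le1$, this shows that the range contributes at most $\tau/6$.

(b) Suppose $a_\ell^2/4<h^2\le8a_\ell^2$. The summand is at most $8(17/16)^2h^2\pi_\ell$, so the range contributes at most $9.04h^2$.

(c) Suppose $h^2>8a_\ell^2$. Then $\ell<H$, and keeping the site requires $|\hat m_{\ell+1}|\le a_{\ell+1}<|h|/2$. Apply (A.4) with $k=\ell+1\ge2$ and $z=|h|/2$. Here $q=a_\ell^2/(8h^2)<1/64$, so $\pi_\ell\le16q^3\le q^2/4$. The summand is at most $a_\ell^2/200$, and the range contributes at most $h^2/800$.

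Combining these bounds with (A.2), we obtain
$$
E(\hat Q-\|h\|^2)^2\le10\tau\|h\|^2+\tau^2. \tag{A.5}
$$
In the single-visit variant, the sites are independent without conditioning. Then $\sum_\ell\pi_\ell=1$ gives unbiasedness, and the right side of (A.3) bounds the variance. So (A.5) holds again.

**Part 3: conclusion.** We have
$$
(\hat\rho-\|h\|)^2\le\min\Big\{\big|\hat Q-\|h\|^2\big|,\ (\hat Q-\|h\|^2)^2/\|h\|^2\Big\}.
$$
Use the first bound if $\|h\|^2\le\tau$, and the second otherwise. In both cases (A.5) gives an expectation of at most $11\tau$.

Finally, $H+1$ violates (2.1), so $\tau\le8bB^2\max\{5/n,(H+1)(H+5)/M\}$. The bound on $\tau$ follows from $bB^2\le16v+B^2$ and $H\le\log_2M$. ∎

**Proof of Corollary 3.1.** Let $Z=\max_k|\hat\rho(f_k)-\|\Delta-f_k\||$. Conditioning on the candidates gives $EZ^2\le11G\tau$. The ball covers $\Delta$ whenever $Z^2\le11G\tau/\alpha$, and $\hat\rho(\hat f)\le\min_k\|\Delta-f_k\|+Z$. This proves (i).

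For (ii), read each of $\lfloor n/2\rfloor$ pairs once, with $f=0$, at independent uniform times. Estimate the coefficients of $\Delta$ in the orthonormal Legendre basis by sample averages. For $k\le G=\lfloor\log_2n\rfloor$, let $f_k$ be the series with $2^k$ terms, clipped to $[-B,B]$.

By Jackson's inequality, polynomials of degree less than $D$ approximate $\Delta$ in $L_2$ to within $C_m\|\Delta^{(m)}\|D^{-m}$ whenever $D\ge m$. Hence, for $2^k\ge m$,
$$
E\|f_k-\Delta\|^2\le 2^k(v+B^2)/\lfloor n/2\rfloor+C_m^2R^22^{-2km}.
$$
The minimum over $k$ is $O(n^{-2m/(2m+1)})$. Run the single-visit variant on the remaining pairs. Then $G\tau=O(n^{-1}\log^3n)$, and (i) completes the proof. ∎

## B Proof of Theorem 3.2(i)

Fix $\bar\lambda\ge1$ and $\eta\in(0,1/10)$. We construct a procedure whose errors in the two assertions are at most $C\eta\bar\lambda+o(1)$, with $C$ absolute. Letting $\bar\lambda\to\infty$ and $\eta\bar\lambda\to0$ slowly enough then proves the theorem, since Poisson laws increase stochastically with their mean. Constants in $O(\cdot)$ may depend on $\eta$ and $\bar\lambda$.

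**Part 1: the schedule.** Put $U=\lfloor\eta M\rfloor$ and $r_g=\lfloor M_g/U\rfloor$. In this appendix, a reading at $t$ is the mean response of $r_1$ subjects from group 1 minus that of $r_2$ subjects from group 2. The budget allows $U$ readings. A reading has mean $\Delta(t)$, a bounded third absolute moment, and variance at most
$$
\bar v=\frac{v_1}{r_1}+\frac{v_2}{r_2}\le\frac{U}{(1-\eta)I}.
$$
Both $r_g$ and $\bar v$ are bounded above and away from zero.

Choose $J=C'\theta^{-\gamma}$, with a constant $C'$ such that
$$
f\in\mathcal F,\quad\|f\|^2\le\bar\lambda\theta\quad\Longrightarrow\quad \sup f^2\le J\theta. \tag{B.1}
$$
For $\mathcal B$, take $C'=B^2$. For $\mathcal H_m(R)$, use the Gagliardo–Nirenberg inequality $\sup f^2\le C_m(\|f\|^{2-1/m}\|f^{(m)}\|^{1/m}+\|f\|^2)$. In both cases $\log J\sim L$ and $J=O(1/\theta)$.

Draw a Poisson process of intensity $\iota=(1-2\eta)^4$ on $[0,1]\times[\eta,J]$. Let $u_0$ be a large constant. For a point $(t,x)$, put
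$$
a=\sqrt{x\theta},\qquad u=u_0+(1+\eta)\log(1+x),\qquad w=\Big\lceil u\Big\{\frac{2\bar v}{(1-2\eta)^2a^2}+u_0\Big\}\Big\rceil,
$$
and take $w$ readings at time $t$.

We have $\int_\eta^Ju\,dx/x\sim(1+\eta)L^2/2$ and $JL=o(I)$. The total number of readings therefore has mean
$$
\{1+o(1)\}\frac{\iota(1+\eta)\bar vI}{(1-2\eta)^2}\le\{1-2\eta+o(1)\}U.
$$
Its variance is $\iota\int w^2dx=O(\theta^{-2}+JL^2)=o(U^2)$. The total thus exceeds $U$ with probability $o(1)$. In that case, take no readings and set $K=0$.

Otherwise, list the visits of group $g$ point by point, and assign them cyclically to its subjects. Each subject receives at most $\lceil M_g/n_g\rceil$ visits. Since $\max w=O(1/\theta)=o(n)$, no subject is used twice for the same point. The readings at any one point are therefore i.i.d. given the schedule. We need no independence between different points.

**Part 2: one point.** Put $s=(2\bar vu/w)^{1/2}$. Then $s\le(1-2\eta)a$ and $s^2\le2\bar v/u_0$. Let $\hat m$ be the mean of the readings after clipping them to $[-c,c]$, where $c=\eta(\bar vw/u)^{1/2}$.

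Clipping does not increase the variance. By the third moment bound, the bias is $O(c^{-2})=O(s^2)$, with a constant free of $u_0$. So the bias is at most $\eta s/2$ when $u_0$ is large.

By Bernstein's inequality, $|\hat m-E\hat m|\le s+2cu/(3w)$ except with probability $2e^{-u}$. Here $2cu/(3w)\le\eta s/2$. This and Chebyshev's inequality give, respectively,
$$
P\{|\hat m-\Delta(t)|>(1-\eta)a\}\le2e^{-u},\qquad P\{|\hat m-\Delta(t)|>\eta a\}\le\frac{2}{\eta^2u_0}. \tag{B.2}
$$

**Part 3: the count.** Let $K$ count the points with $|\hat m|>a$, and let $K^\circ$ count those with $|\Delta(t)|>a$. Suppose first that $\lambda=\lambda(P)\le\bar\lambda$. By (B.1), $K^\circ$ is Poisson with mean
$$
\iota\int(\Delta^2/\theta-\eta)_+\,dt\in[\iota(\lambda-\eta),\lambda].
$$
We bound the expected number of points on which the two counts disagree, in three classes.

- Points with $|\Delta(t)|\le\eta a$ contribute at most $\int2e^{-u}dx\le2e^{-u_0}/\eta$, by the first bound in (B.2).
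- Points with $\big||\Delta(t)|-a\big|\le\eta a$ occupy an area of at most $\lambda\{(1-\eta)^{-2}-(1+\eta)^{-2}\}\le5\eta\lambda$.
- The remaining points occupy an area of at most $\lambda/\eta^2$. They contribute at most $2\lambda/(\eta^4u_0)$, by the second bound in (B.2).

For large $u_0$, it follows that $P(K\ne K^\circ)\le6\eta\bar\lambda+o(1)$. The first assertion follows from $d_{\rm TV}\{\mathrm{Poi}(\lambda),\mathrm{Poi}(\lambda')\}\le|\lambda-\lambda'|$.

If $\lambda>\bar\lambda$, put $f=(\bar\lambda/\lambda)^{1/2}\Delta\in\mathcal F$. By (B.1), the number of points with $|f(t)|>(1+\eta)a$ is Poisson, with mean between $\iota\{\bar\lambda(1+\eta)^{-2}-\eta\}$ and $\bar\lambda$. By (B.2), each of these points is counted by $K$ except with probability $2/(\eta^2u_0)$. This gives the second assertion. ∎

## C Proofs of Theorem 3.2(ii) and Corollary 3.2

**Proof of Theorem 3.2(ii).** Fix $\eta\in(0,1/10)$. It suffices to obtain the bound $C\eta\bar\lambda+o(1)$, uniformly over schedules, and then let $\eta\to0$ slowly.

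We use Gaussian models with $\mu_1=\omega_1\Delta$ and $\mu_2=-\omega_2\Delta$, where $\omega_g=Iv_g/M_g$. Then $\omega_1+\omega_2=1$ and $\sum_gM_g\omega_g^2/v_g=I$.

**Part 1: the prior.** Choose a smooth $\phi$ with compact support in $(0,1)$, such that $0\le\phi\le1$ and $c_\phi=\int\phi^2\ge1-\eta$. Divide $[0,1]$ into $d=\lfloor e^{(1-\eta)L}\rfloor$ equal cells, and put $\phi_k(t)=\phi(dt-k+1)$. The information in cell $k$ is
$$
I_k=\sum_{g,i,j}\omega_g^2\phi_k(T_{gij})^2/v_g,\qquad\text{and}\qquad\sum_kI_k\le I.
$$
Let $\nu$ be the probability measure on $[\eta L,(1-2\eta)L]$ with density $2y/(c_\eta L^2)$, where $c_\eta=(1-2\eta)^2-\eta^2$. Put $a_y^2=\theta e^y/c_\phi$.

Let $\zeta_1,\dots,\zeta_d$ be independent. Each equals $\pm a_y$, with a random sign, with probability $\lambda e^{-y}\nu(dy)$, and equals zero otherwise. For $\Delta_0=\sum_k\zeta_k\phi_k$,
$$
E\|\Delta_0\|^2=\lambda\theta,\qquad \operatorname{Var}\|\Delta_0\|^2\le2\lambda\theta^2e^{-\eta L},\qquad E\sum_k\zeta_k^2I_k\le2\lambda L^2. \tag{C.1}
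$$
Parts 2–4 treat $\Delta_0$, conditionally on the visits. Part 5 corrects its norm.

**Part 2: visible bumps.** Call $y$ *visible* in cell $k$ if $a_y^2I_k>2(1-\eta)y$. Equivalently,
$$
ye^{-y}<z_k:=\frac{\theta I_k}{2(1-\eta)c_\phi}.
$$
Let $q_k$ be the integral of $e^{-y}\nu(dy)$ over the visible values. For large $L$, these values form an upper subinterval of the support of $\nu$. If it is nonempty, its left endpoint $y_0\ge\eta L$ satisfies $y_0e^{-y_0}\le z_k$. Hence
$$
q_k\le\frac{2(y_0+1)e^{-y_0}}{c_\eta L^2}\le\frac{2z_k}{c_\eta L^2}\Big(1+\frac1{\eta L}\Big).
$$
Since $\theta I=L^2$, every realization of the schedule satisfies
$$
\sum_kq_k\le1+C\eta+o(1),\qquad\max_kq_k\le e^{-\eta L}. \tag{C.2}
$$

**Part 3: the other bumps are undetectable.** The responses in different cells are independent. Let $N_k$ be their law in cell $k$ when $\zeta_k=0$, and let $F_k$ be their law given a visible bump. Neither depends on $\lambda$. The law in cell $k$ is $\lambda q_kF_k+(1-\lambda q_k)R_k$, where
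$$
\frac{dR_k}{dN_k}-1=\frac{\lambda}{1-\lambda q_k}\int_{\text{not visible}}(W_y-1)e^{-y}\nu(dy).
$$
Here $W_y=e^{-\beta/2}\cosh(\sqrt\beta Z)$, with $\beta=a_y^2I_k$ and $Z$ standard normal under $N_k$.

We claim that, if $y$ is not visible,
$$
E|W_y-1|^{1+\eta}\le2\beta e^{(\eta-\eta^3)y}. \tag{C.3}
$$
For $\beta\le1$, this follows from $E(W_y-1)^2=\cosh\beta-1\le\beta^2$. For $\beta>1$, use $|W_y-1|^{1+\eta}\le1+W_y^{1+\eta}$. By convexity,
$$
EW_y^{1+\eta}\le e^{\eta(1+\eta)\beta/2}\le e^{(\eta-\eta^3)y},
$$
which proves (C.3).

Now $(\sqrt x-1)^2\le|x-1|^{1+\eta}$ for $x\ge0$. Jensen's inequality and (C.3) bound the squared Hellinger distance by
$$
d_{\rm H}^2(R_k,N_k)\le(2\bar\lambda)^{1+\eta}\int2\beta e^{-y-\eta^3y}\,\nu(dy)=O\big(\theta I_ke^{-\eta^4L}\big).
$$
The sum over $k$ is $O(L^2e^{-\eta^4L})=o(1)$. Squared Hellinger distance is jointly convex and is subadditive over products. We may therefore replace every $R_k$ by $N_k$, at a total variation cost of $o(1)$.

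**Part 4: the kernel.** Given an integer $K$, draw the visits from the schedule, and put $\bar q=\max(1,\sum_kq_k)$. Throw $K$ balls independently. Each falls in cell $k$ with probability $q_k/\bar q$, and is discarded with the remaining probability. Generate responses from $F_k$ in occupied cells and from $N_k$ in the others. This defines $\Gamma$, which does not involve $\lambda$.

If $K\sim\mathrm{Poi}(\lambda)$, the cells are occupied independently, with probabilities $1-e^{-\lambda q_k/\bar q}$. By (C.2), the distance from the law obtained in Part 3 is at most
$$
\sum_k\big|\lambda q_k-1+e^{-\lambda q_k/\bar q}\big|\le\lambda(\bar q-1)+\lambda^2\sum_kq_k^2\le C\eta\bar\lambda+o(1).
$$

**Part 5: the exact norm.** Suppose that $\lambda\ge e^{-\eta L/2}$. By (C.1), the event
$$
\big|\|\Delta_0\|^2/(\lambda\theta)-1\big|\le e^{-\eta L/8}
$$
has probability at least $1-2e^{-\eta L/4}$. On this event, put $\Delta=r\Delta_0$, with $r>0$ chosen so that $\|\Delta\|^2=\lambda\theta$. Off it, put $\Delta\equiv\sqrt{\lambda\theta}$.

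On the event, $|r-1|\le e^{-\eta L/8}$. The conditional Kullback–Leibler divergence caused by rescaling is $(r-1)^2\sum_k\zeta_k^2I_k/2$, whose expectation on the event is $o(1)$ by (C.1). By Pinsker's inequality, the law of the data changes by $o(1)$.

If $\lambda<e^{-\eta L/2}$, put $\Delta\equiv\sqrt{\lambda\theta}$. The laws under $\Delta$ and $\Delta_0$ then both have divergence $O(\lambda L^2)=o(1)$ from the law under $P_0$.

Finally, the rescaled functions satisfy $\sup\Delta^2=O(\theta e^{(1-2\eta)L})=o(1)$. When $\gamma=1/(2m)$, they also satisfy $\|\Delta^{(m)}\|^2=O(d^{2m}\theta)=O(I^{-\eta}L^2)=o(1)$. Thus $\Delta\in\mathcal F$ for large $M$, and its law defines $\Pi_\lambda$. ∎

**Proof of Corollary 3.2.** Any rule for the Poisson experiment can be applied to $K$. Conversely, any rule for the data, composed with $\Gamma$, is a rule for the Poisson experiment. Its risk at $\lambda$ is within $o(1)$ of the original risk averaged over $\Pi_\lambda$. This proves (i).

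A test with $P_0$-rejection probability $\alpha'$ yields in this way a Poisson test that rejects at zero with probability $\alpha'+o(1)$. Its $\Pi_\lambda$-average power is therefore at most
$$
1-(1-\alpha')e^{-\lambda}+o(1). \tag{C.4}
$$
For (ii), this bound is attained by rejecting when $K\ge1$, and rejecting with a suitable probability $\alpha-o(1)$ when $K=0$.

For (iii), apply (C.4) to the test that rejects when the set is not contained in $\{f:\|f\|^2<\lambda\theta\}$. It has $\alpha'=o(1)$ and power at least $1-\alpha-o(1)$, so $e^{-\lambda}\le\alpha$. Conversely, if $e^{-\lambda}\le\alpha$, report that ball when $K=0$ and report $\mathcal F$ otherwise.

The upper bound in (iv) is Theorem 3.1. Applying (C.4) with $\lambda=1$ to the test $\{\hat\rho>\sqrt\theta/2\}$ gives a lower bound of order $\theta$. For the term $1/n$, let the curves in the smaller group be constant, with $N(\delta,v_g)$ values. Let all other curves and all errors vanish. No schedule reveals more than these $n$ normal variables, and a two-point comparison of $\delta=0$ with $\delta=n^{-1/2}$ completes the proof. ∎

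## D Proof of Theorem 3.3

It suffices to find a prior on models whose $\Delta$ has the stated norm, and under which the law of the data is within $\epsilon$ of that under $P_0$. The confidence set then contains both zero and a function of that norm, with $P_0$-probability at least $1-2\alpha-\epsilon$.

Take Gaussian models with $\mu_2=0$. Fix $\phi$ as in Appendix C, use $d$ cells, and put $I_k=\sum_{i,j}\phi_k(T_{1ij})^2/v_1$.

(i) Let $\rho$ be the stated bound. Take $d$ even, and let $\mathcal G$ consist of the $d/2$ cells with the smallest $EI_k$. Then $\sum_{k\in\mathcal G}(EI_k)^2\le2S_1^2/(v_1^2d)$. Independence of the batches gives $\sum_k\operatorname{Var}I_k\le S_2/v_1^2$.

Put $\Delta=a\sum_{k\in\mathcal G}\pm\phi_k$, with independent random signs and $a^2c_\phi/2=\rho^2$. Given the visits, the chi-squared divergence from $P_0$ is
$$
\prod_{k\in\mathcal G}\cosh(a^2I_k)-1\le e^{x/2}-1,\qquad x=a^4\sum_{k\in\mathcal G}I_k^2.
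$$
The conditional total variation distance is therefore at most $\sqrt x$. Its expectation is at most $C\rho^2(S_1d^{-1/2}+S_2^{1/2})$.

For $\mathcal B$, take $d$ arbitrarily large. For $\mathcal H_m(R)$, take $d\asymp\rho^{-1/m}$, with a constant small enough that $\|\Delta^{(m)}\|\le R$. In both cases $|\Delta|\le B$ and the distance is at most $\epsilon$ when $c$ is small.

(ii) Take $d=\lfloor M^\gamma\rfloor$, and choose a cell with $EI_k\le M_1/(v_1d)$. Put $\Delta=c'(d/M)^{1/2}\phi_k$. For small $c'$, this function lies in $\mathcal F$, and the Kullback–Leibler divergence from $P_0$ is $O(c'^2)$. Its $L_p$ norm is of order $M^{-1/2}d^{1/2-1/p}$. Pinsker's inequality completes the proof. ∎
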